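# PDR Refinement and Refutation within a Polynomial of the Best Interpolating Prover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsukada and Unno characterized the refinement step of property-directed reachability (PDR) for transition systems as the computation of a *maximally conservative* refinement. They proved that the step terminates when it uses model-based projection. This paper replaces termination by a competitive bound. Let $s^*$ be the total size of the lemmas that their algorithm learns, in the worst case over the choice of models, with the interpolating prover that is best for the given input. We compute a maximally conservative refinement, or show that none exists, with a number of one-step satisfiability queries polynomial in $s^*$ and the number of frames. We use no interpolating prover. For propositional logic and linear rational arithmetic, the expected time with a SAT oracle is polynomial in $s^*$, the input length and the length of the projections. For linear rational arithmetic with a fixed number of variables, such a bound holds deterministically and without the SAT oracle. Both time bounds count a projection as one step. Analogous bounds hold for the whole refutation of an unsafe system. Unless P = NP, the deterministic bound has no analogue for proving unbounded safety.

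## 1 Introduction

*Property-directed reachability* (PDR) [4, 8, 15, 17] is the basis of many software model-checkers. It maintains formulas, called frames, that over-approximate the states reachable in $0,1,\dots,n$ steps. It strengthens them by lemmas until the last frame contains no bad state, and each of its queries concerns a single transition.

Tsukada and Unno [21] read the frames as the cut formulas of a partial proof in a cyclic proof system. In this reading, PDR is lazy abstraction [19] with *maximally conservative* refinements, which leave as many initial frames unchanged as possible. Their refinement algorithm IndPDR/mbp always terminates, and so yields a refutationally complete PDR. They later obtained refutational completeness for non-linear constrained Horn clauses (CHCs) [22].

Termination leaves the choice of lemmas open. That choice belongs to an external interpolating prover, and it can change the cost exponentially (Example 3.3). The best prover for an input may use knowledge that no implementation has, such as the invariant that the programmer had in mind.

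This paper shows that a single procedure comes within a polynomial of the best prover on every input. We charge a prover only for the size of its lemmas, in the worst case over the models returned by the solver. The prover need not be computable. Writing $s^*$ for the least such cost, we obtain the following results for transition systems, that is, linear CHCs.

- **Refinement (Theorem 5.3).** The refinement problem can be solved with a number of one-step queries polynomial in $n$ and $s^*$. The cost $s^*$ is finite under the hypothesis of [21]. In a language with quantifier elimination, it is finite even if the projection in use has an infinite image.
- **Running time (Theorem 5.3).** Count a projection as one step. For propositional logic, linear rational arithmetic (LRA) and Presburger arithmetic with unary moduli, the expected time with a SAT oracle is polynomial in $s^*$, the input length and the length of the projections. For LRA with a fixed number of variables, neither randomness nor the SAT oracle is needed.
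- **Refutation (Theorem 5.5).** The same bounds hold for the entire search for an error, relative to the total cost of the best prover over all iterations of PDR.
- **Limits (Proposition 6.1).** Unless P = NP, the deterministic bound does not extend to the luckiest choice of models, to unbounded safety, or to the smallest solutions of non-linear CHCs.

The proof has two parts. First, a partial proof can be *learned* at a cost polynomial in its height and in the size of the smallest one. This does not suffice, because maximality and failure assert that some path exists, and then there is no proof to learn. The second part shows that a cheap prover must have one small proof that excludes all the wrong turns at a given point of the search. Learning that proof forces the solver to reveal a right turn.

*Organization of this paper.* Section 2 recalls the algorithm of [21], and Section 3 analyzes its cost. Section 4 constructs the learners. Section 5 proves the main theorems, and Section 6 gives the limits. Sections 7 and 8 discuss related and future work.

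## 2 Background

### 2.1 Frames and refinements

Formulas are quantifier-free, closed under Boolean connectives, and interpreted in a fixed structure. A *state* is a value of a tuple $x$ of $d$ variables. Formulas and states are encoded as bit strings. We can evaluate a formula at a state, and an external solver decides satisfiability and returns models.

A system consists of an initial condition $\iota(x)$, a transition relation $\tau(x,y)$ and an assertion $\alpha(x)$. We assume $\iota\models\alpha$, which takes one query to check. A *one-step query* asks for a model of $A(x)$ or of $A(x)\wedge\tau(x,y)\wedge B(y)$.

*Frames* of height $n$ are formulas $\varphi=(\varphi_0,\dots,\varphi_n)$ with $\varphi_0=\iota$ and
$$\varphi_{l-1}(x)\wedge\tau(x,y)\models\varphi_l(y)\qquad(0<l\le n).\tag{1}$$
They form a *refinement problem* if $\varphi_l\models\alpha$ for $l<n$ and $\varphi_n\not\models\alpha$.

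A *refinement* consists of frames $\varphi'$ with $\varphi'_l\models\varphi_l$ for all $l$ and $\varphi'_n\models\alpha$. It is *$k$-conservative* if $\varphi'_l=\varphi_l$ for $l\le k$. It is *maximally conservative* if, for some $k$, it is $k$-conservative and no refinement is $(k+1)$-conservative.

### 2.2 PDR with projection

A *projection* is a function that maps a formula $\theta(x,y)$ and a model $(a,b)$ of it to a formula $\gamma(x)=\mathrm{Proj}(\theta,(a,b))$ with $a\models\gamma$ and $\gamma\models\exists y.\theta$. It is a *model-based projection* (MBP) [17] if it takes finitely many values for each $\theta$. We fix a projection, which our procedures use as a black box.

Algorithm 1 is the algorithm of [21], written with global frames and with the negated assertion as its argument. It is started as IndPDR$(n,\neg\alpha)$. When Proj is an MBP, it is IndPDR/mbp.

```
Algorithm 1   IndPDR(i, γ)
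1  if ι ∧ γ is satisfiable then fail
2  if φ_i ∧ γ is unsatisfiable then return
3  while φ_{i-1}(x) ∧ τ(x,y) ∧ γ(y) has a model (a,b):
4      IndPDR(i-1, Proj(τ(x,y) ∧ γ(y), (a,b)))
5  obtain λ with  φ_{i-1}(x) ∧ τ(x,y) ⊨ λ(y)  and  φ_i ∧ λ ⊨ ¬γ
6  φ_i := φ_i ∧ λ
```

In [21] the interpolant is the entire new frame. Line 5 also permits just the added conjunct, which can only lower the cost. Condition (1) holds throughout a run.

## 3 The Cost of an Interpolating Prover

### 3.1 Definition of the cost

A *lemma list* $Q$ is a list of pairs $(l,\lambda)$ of a level and a formula. Its size $|Q|$ is the total length of self-delimiting codes of its pairs, so sizes add under concatenation. A run *learns* $(i,\lambda)$ at line 6.

**Definition 3.1.** A *prover* is any rule that chooses a legal $\lambda$ at line 5, given the input and the history of the run. Its *cost* on a refinement problem is the supremum of the size of the learned list, over all finite prefixes of runs and all choices of models at line 3. We write $s^*$ for the least cost of a prover.

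A recursive call never returns at line 2, because $a$ satisfies both the frame and the projection. Hence every recursive call that returns learns a lemma. Since the recursion depth is bounded, all runs of a prover of finite cost are finite.

**Lemma 3.2.** *If the language has quantifier elimination, then $s^*$ is finite for every projection. In particular, $s^*$ is finite if an MBP exists.*

*Proof.* For $j\le l$, fix a formula $A_{j,l}$ for the image of the input frame $\varphi_j$ under $l-j$ transitions. We keep each frame $l$ equivalent to some $A_{j,l}$. If frame $i-1$ is equivalent to $A_{j,i-1}$ at line 5, the prover returns $A_{j,i}$. This is legal because the loop has ended, and by (1) frame $i$ becomes equivalent to $A_{j,i}$. Each lemma strictly strengthens its frame. So at most $n^2$ lemmas are learned, all from a fixed finite set. Finally, the disjunction of the values of an MBP on $\theta$ is equivalent to $\exists y.\theta$. ∎

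**Example 3.3.** Take rational states $(c,z)$, the initial state $(0,0)$, and transitions to $(c+1,2z)$ and $(c+1,2z+1)$. Let $(n,-1)$ be the only bad state, and let $\varphi_l$ be $c=l$ for $l\ge1$. Only finitely many states reach the bad state in $n$ steps or fewer. Hence any projection with convex values returns single states, and we take $\mathrm{Proj}(\theta,(a,b))$ to be $x=a$.

Every run first descends to level 1. The prover that always answers $z\ge0$ then learns one lemma per level, so $s^*=O(n\log n)$. The prover that answers $\neg\gamma$ removes the $2^{n-1}$ states $(1,-u/2^{n-1})$, $1\le u\le 2^{n-1}$, one at a time. The prover that answers with the strongest interpolant must define $2^n$ isolated points at level $n$, which takes at least $2^n$ atoms. ∎

### 3.2 What a cheap prover reveals

We first describe the calls that Algorithm 1 can make. The *root obligation* is $(n,\neg\alpha)$. If $(i,\gamma)$ is an obligation and $i>0$, then each model $(a,b)$ of $\tau(x,y)\wedge\gamma(y)$ determines a *child* obligation $(i-1,\mathrm{Proj}(\tau\wedge\gamma,(a,b)))$.

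An obligation at level $i$ is thus reached by a *chain* of models $(a_{n-1},b_n),\dots,(a_i,b_{i+1})$. The chain *lies in* $\varphi$ if $a_l\models\varphi_l$ for $i\le l<n$.

Fix frames $\varphi$ and levels $j\le i$. A *$(j,i)$-sequence over* $\varphi$ is a sequence $\psi=(\psi_j,\dots,\psi_i)$ that satisfies (1) for $j<l\le i$, with $\psi_j=\varphi_j$ and $\psi_l\models\varphi_l$. It *excludes* a set of states if $\psi_i$ is disjoint from that set.

For a lemma list $Q$ and $l>j$, let $Q_l$ be the conjunction of its lemmas of level $l$. Put $Q_j=\top$ and
$$\varphi[Q]=(\varphi_l\wedge Q_l)_{j\le l\le i}.$$
A $(j,i)$-sequence is *$s$-small* if it is equivalent to $\varphi[Q]$ for some $Q$ with $|Q|\le s$.

An obligation $(i,\gamma)$ is *$j$-real* if some path of $i-j$ transitions leads from $\varphi_j$ to $\gamma$. Otherwise it is *$j$-spurious*. The definitions give three facts.

- **(R1)** The parent of a $j$-real obligation is $j$-real.
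- **(R2)** If a $(j,i)$-sequence excludes $\gamma$, then $(i,\gamma)$ is $j$-spurious.
- **(R3)** If $(i,\gamma)$ is $j$-real and $\psi$ is a $(j,i-1)$-sequence, then $\psi_{i-1}(x)\wedge\tau(x,y)\wedge\gamma(y)$ is satisfiable.

For $o=(i,\gamma)$ with $i>j$, the set of *wrong turns* is
$$W_j(o)=\{\,a\mid \text{some model }(a,b)\text{ of }\tau\wedge\gamma\text{ determines a }j\text{-spurious child}\,\}.$$

**Definition 3.4.** An obligation $o=(i,\gamma)$ with $i\ge j$ is *$(j,s)$-easy over* $\varphi$ if both of the following hold.

- **(E1)** If $o$ is $j$-spurious, some $s$-small $(j,i)$-sequence excludes $\gamma$.
- **(E2)** If $i>j$, some $s$-small $(j,i-1)$-sequence excludes $W_j(o)$.

**Lemma 3.5.** *Suppose that some prover has cost at most $s$ on the refinement problem $\varphi$. Then every obligation $(i,\gamma)$ reached by a chain lying in $\varphi$ is $(j,s)$-easy over $\varphi$ for all $j\le i$.*

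*Proof.* Line 1 fails only at level 0. Indeed, the states of an obligation at level $l>0$ reach $\neg\alpha$ in $n-l<n$ steps. The states reachable from $\iota$ in that many steps satisfy $\varphi_{n-l}$, and hence $\alpha$.

Every obligation on the chain meets its frame: the root does by $\varphi_n\not\models\alpha$, and the others contain $a_l$. So for $i=j$ the obligation is $j$-real, and there is nothing to prove.

Let $i>j$. Run Algorithm 1 with the given prover, choosing the models of the chain. The run arrives at line 3 of the call $o=(i,\gamma)$ without having learned anything. In this call, keep choosing models that determine $j$-spurious children, for as long as one is available. Make arbitrary choices in deeper calls.

Consider the calls caused by these choices. By (R1), those of level at least $j$ are $j$-spurious. A call of level $j$ would come with a state in $\varphi_j$ and so would be $j$-real. Therefore all of them have levels strictly between $j$ and $i$. None of them fails, and they change only the frames of those levels.

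Runs are finite, so eventually no such model is available. The list $Q$ learned so far has size at most $s$, and the current frames form a $(j,i-1)$-sequence $\varphi[Q]$. It excludes $W_j(o)$, since otherwise a further choice would be available. This proves (E2).

If $o$ is $j$-spurious, then so are all its children, and the loop has now ended. After line 6 the frames form an $s$-small $(j,i)$-sequence that excludes $\gamma$. This proves (E1). ∎

## 4 Learning Partial Proofs

Lemma 3.5 supplies small sequences without telling us how to find them. Moreover, we shall see the set $W_j(o)$ only one element at a time. This suggests the following interface.

**Definition 4.1.** A *learner* for $(\varphi,j,i,s)$ repeatedly proposes a $(j,i)$-sequence $\psi$ over $\varphi$, or gives up. The caller may answer a proposal with an *objection*, which is a tuple of states $(c_l)_{l\in L}$ with $\emptyset\ne L\subseteq\{j,\dots,i\}$ and $c_l\models\psi_l$. A sequence $\psi'$ *meets* the objection if $c_l\not\models\psi'_l$ for at least one $l\in L$. We require that:

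- **(L1)** the learner makes finitely many proposals;
- **(L2)** it does not give up while some $s$-small $(j,i)$-sequence meets all the objections so far.

Proposals need not be $s$-small. Objections with several states are used only in Section 5.3.

### 4.1 Voting with sliding thresholds

A majority vote of candidate proofs is of little use here. A transition can leave the majority set although only one voter changes its mind, and then it refutes only that voter. We therefore relax the threshold from each level to the next.

Call a language *tame* if it has the following two properties.

1. Formulas can be parsed and evaluated in polynomial time.
2. Every satisfiable formula has a model of length polynomial in the number of variables and the length of its longest atom.

For a tame language, we implement the solver by a SAT oracle so that it returns such models.

Propositional logic is tame. So are LRA and linear integer arithmetic, because the standard bounds on the size of a solution do not depend on the number of inequalities [20, Chapters 10 and 17]. Divisibility atoms with unary moduli may be added: if the moduli are at most $b$, first fix the residues of the variables modulo $b!$.

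**Lemma 4.2.**

(a) *For every language, there is a deterministic learner that makes $O(n^2s)$ proposals and $O(n^3s)$ one-step queries.*

(b) *For a tame language, there is a randomized learner with a SAT oracle whose expected total time is polynomial in $s$, the length of the system and frames, and a bound on the length of the objections. This holds against every caller.*

*Proof.* The learner records constraints on an unknown lemma list $Q$. They are of two kinds:

- a step constraint "$Q_{l-1}(a)\Rightarrow Q_l(b)$", where $\varphi_{l-1}(a)$ and $\tau(a,b)$ hold;
- for an objection $(c_l)_{l\in L}$, the constraint "$\neg Q_l(c_l)$ for some $l\in L$".

Let $V$ be the set of lists of size at most $s$ that satisfy all recorded constraints. Then $|V|<2^{s+1}$. The learner gives up exactly when $V$ is empty. If $\varphi[Q]$ is a $(j,i)$-sequence that meets all objections, then $Q$ satisfies all constraints. This gives (L2).

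In each round, the learner selects a *committee* of $m$ members of $V$, possibly with repetitions, and puts $r=m/(n^2+2)$. Let $\rho_l(x)$ be the number of members $Q$ with $\neg Q_l(x)$. Define $\psi_j=\varphi_j$ and
$$\psi_l(x)\;=\;\varphi_l(x)\wedge\big(\rho_l(x)\le(l-j)\,r\big)\qquad(j<l\le i).$$
The threshold condition is a Boolean combination of the members' formulas. The learner queries $\psi_{l-1}(x)\wedge\tau(x,y)\wedge\neg\psi_l(y)$ for $j<l\le i$. If it finds a model $(a,b)$, it records the step constraint and ends the round. Otherwise $\psi$ is a $(j,i)$-sequence. The learner proposes it and records the objection, if there is one.

We claim that *more than $r$ members violate the new constraint*.

For a step constraint, (1) gives $b\models\varphi_l$. Hence $\rho_l(b)>(l-j)r$, whereas $\rho_{l-1}(a)\le(l-1-j)r$. So more than $r$ members accept $a$ at level $l-1$ and reject $b$ at level $l$.

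For an objection, at most $\sum_{l\in L}(l-j)r\le n^2r$ members satisfy the constraint, so at least $2r$ violate it. This proves the claim. In particular, $V$ shrinks in every completed round, which gives (L1).

(a) Let the committee be all of $V$. Each completed round removes more than a fraction $1/(n^2+2)$ of $V$. So there are $O(n^2s)$ rounds, each with at most $n$ queries.

(b) We use the theorem of Bellare, Goldreich and Petrank [2]: with an NP oracle, one can sample exactly uniformly from a nonempty set of NP-witnesses in expected polynomial time. Membership in $V$ is decidable in time polynomial in $s$ and the recorded constraints. Thus we can test $V$ for emptiness and sample from it.

Let $\ell$ be the length of the longest constraint recorded so far, initially 0. Take $r=\ell+2$, and draw the $m=(n^2+2)r$ members independently. Put $p=1/(6(n^2+2))$. Suppose that a fixed constraint is violated by less than a fraction $p$ of $V$. The probability that at least $r$ members violate it is at most
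$$\binom mr p^r\le(3mp/r)^r=2^{-r}.$$
There are fewer than $2^{\ell+1}$ constraints of length at most $\ell$. So, whatever happened earlier, with probability at least $1/2$ this event occurs for none of them. Call such a committee good.

By the claim, a completed round with a good committee either increases $\ell$ or removes at least a fraction $p$ of $V$. All atoms in the learner's queries come from the input or from lists of size at most $s$. By tameness, $\ell$ therefore has a polynomial upper bound $\ell^*$ that does not depend on $m$.

It follows that at most $K=\ell^*+(s+1)/p+1$ rounds have a good committee. The number of rounds is dominated by the number of fair coin tosses needed to see $K+1$ heads, so each of its fixed moments is polynomial in $K$. Threshold functions have polynomial-size formulas, constructible from counting circuits of logarithmic depth. Hence the expected total time is polynomial. ∎

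### 4.2 Linear arithmetic with a fixed number of variables

Now let states range over $\mathbb Q^d$ with $d$ fixed. Atoms have the form $h_0+h_1x_1+\dots+h_dx_d\ge0$, with integer coefficients written in binary. We write $h(a)$ for the truth value of this inequality at $a$, also when $h$ is a rational or real vector.

We use three known facts about a fixed dimension $v$.

1. A set of $t$ inequalities in $v$ variables has $O(t^v)$ satisfiable truth assignments, called *cells*. They can be listed incrementally by linear programming. Thus satisfiability is decidable in polynomial time, with models as in the definition of tameness.
2. The vertices of the convex hull of the integer points of a rational polytope, given by inequalities, are computable in polynomial time [7, 14].
3. A closed halfspace that contains the centroid of a convex body contains at least a fraction $(v/(v+1))^v>1/3$ of its volume [13].

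Let $\mathcal H=\mathbb Z^{d+1}\cap[-2^s,2^s]^{d+1}$. It contains every atom of a list of size at most $s$. Let $K$ be a nonempty polytope with vertices in $\mathcal H$. Choose a simplex $\Delta$ of dimension $\dim K$ and of maximal volume among those spanned by vertices of $K$. Let $\mathrm{guess}(K)$ be the centroid of $\Delta$. Its length is $O(s)$.

**Lemma 4.3.** *There is $\mu=O(s)$ with the following property. Let $K_0\supseteq K_1\supseteq\cdots$ be nonempty polytopes with vertices in $\mathcal H$. Call $t$ a mistake if, for some state $a$, every $h\in K_{t+1}$ has $h(a)\ne\mathrm{guess}(K_t)(a)$. Then there are at most $\mu$ mistakes.*

*Proof.* The dimension drops at most $d+1$ times. Consider a mistake $t$ with $\dim K_{t+1}=\dim K_t=v$. Then $v\ge1$, because $\mathrm{guess}(K_t)\in K_t\setminus K_{t+1}$.

By maximality of $\Delta$, every vertex of $K_t$ has barycentric coordinates of absolute value at most 1 with respect to $\Delta$. The points whose coordinates are all at least $-1$ form a copy of $\Delta$ scaled by $v+2$. Hence $\mathrm{vol}\,K_t\le(v+2)^v\,\mathrm{vol}\,\Delta$.

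The function $h\mapsto h_0+\sum_k h_ka_k$ is not constant on the affine hull of $K_t$, and $K_{t+1}$ lies on one side of its level set through $\mathrm{guess}(K_t)$. By fact 3, the other side contains at least a third of $\Delta$. Thus
$$\mathrm{vol}\,K_{t+1}\le\Big(1-\frac1{3(v+2)^v}\Big)\,\mathrm{vol}\,K_t.$$
The volume of a $v$-dimensional polytope with vertices in $\mathcal H$ lies between $1/v!$ and $(2^{s+1}\sqrt{d+1})^v$. So there are $O(s)$ mistakes in each dimension. ∎

**Lemma 4.4.** *For LRA with $d$ fixed, there is a deterministic learner that uses no oracle, makes $O(s^2)$ proposals, and introduces only atoms of length $O(s)$. Its total time is polynomial in $s$, the length of the system and frames, and a bound on the length of the objections.*

*Proof.* *Predicates.* For $j<l\le i$, the learner keeps a set $P_l$ of states, initially empty. For a labelling $\sigma$ of $P_l$ by truth values, let $K_\sigma$ be the convex hull of the $h\in\mathcal H$ that agree with $\sigma$. The predicates of level $l$ are
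$$H_l=\{\mathrm{guess}(K_\sigma)\mid K_\sigma\neq\emptyset\}.$$
By fact 1, applied in the space of coefficients, only polynomially many labellings have $K_\sigma\ne\emptyset$. By fact 2, we can list them one state at a time and compute their guesses. For this purpose a strict inequality on integer vectors is made non-strict after clearing denominators.

*Proposals.* Put $\psi_j=\varphi_j$. For $l>j$, let $\psi_l$ be the conjunction of $\varphi_l$ with the union of those cells $C$ of $H_l$ for which $\psi_{l-1}(x)\wedge\tau(x,y)\wedge C(y)$ is satisfiable. Store a model for each such cell. The result is a $(j,i)$-sequence, and the learner proposes it.

*Objections.* Trace each state $c_l$ of an objection backwards, starting with $u_l=c_l$. For $t=l,\dots,j+1$, let $(u_{t-1},v_t)$ be the model stored for the cell of $u_t$, and add $u_t$ and $v_t$ to $P_t$. Then $u_{t-1}\models\psi_{t-1}$, the transition $\tau(u_{t-1},v_t)$ holds, and no predicate in $H_t$ distinguishes $u_t$ from $v_t$. The predicates are recomputed after all states of the objection have been traced.

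The learner gives up on receiving objection number $s\mu+1$. Hence (L1) holds and $|P_l|=O(ns^2)$. All new atoms have length $O(s)$, so the stored models have polynomial length. The time bound follows.

For (L2), suppose that $|Q|\le s$ and that $\varphi[Q]$ is a $(j,i)$-sequence meeting all objections. Consider one objection, and the trace of a state $c_l$ with $\neg Q_l(c_l)$. Since $Q_j=\top$, there is $t$ with $Q_{t-1}(u_{t-1})$ and $\neg Q_t(u_t)$. Condition (1) for $\varphi[Q]$ gives $Q_t(v_t)$. So some atom $h$ of $Q_t$ distinguishes $u_t$ from $v_t$.

Let $\sigma$ be the labelling that $h$ induced on $P_t$ before this objection. The predicate $\mathrm{guess}(K_\sigma)$ belongs to $H_t$, so it disagrees with $h$ at $u_t$ or at $v_t$. After the objection, every vector in the polytope of the labelling induced by $h$ agrees with $h$ at both states. This is a mistake in the descending sequence of polytopes associated with $(t,h)$.

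There are at most $s$ pairs $(t,h)$. By Lemma 4.3, there have been at most $s\mu$ objections, so the learner has not given up. ∎

## 5 Maximal Conservativity and Refutational Completeness

### 5.1 Blocking and descending

A learner gives a test for spuriousness, which we call Block. The procedure Descend uses this test to construct a chain without backtracking.

**Principle.** *If a child can be blocked within the budget, report its state as a wrong turn. Otherwise commit to the child.*

```
Algorithm 2
Block(φ, j, i, γ, s):
  start a learner for (φ, j, i, s)
  while it makes a proposal ψ:
      if ψ_i ∧ γ is unsatisfiable then return ψ
      object with a model of ψ_i ∧ γ at level i
  return none

Descend(φ, j, s):                          // φ has height n > j
  γ := ¬α;  C := the empty chain
  for i := n downto j+1:
      start a learner for (φ, j, i-1, s)
      loop:
          get its next proposal ψ; if it gives up then return stuck(C)
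          if ψ_{i-1}(x) ∧ τ(x,y) ∧ γ(y) is unsatisfiable
              then return stuck(C)
          let (a,b) be a model;  γ' := Proj(τ(x,y) ∧ γ(y), (a,b))
          if Block(φ, j, i-1, γ', s) = none then leave the loop
          object with a at level i-1
      append (a,b) to C;  γ := γ'
  return real
```

Both procedures terminate by (L1). Every obligation generated by Descend is reached by a chain lying in $\varphi$, because $\psi_{i-1}\models\varphi_{i-1}$.

**Lemma 5.1.** *A sequence returned by Block is a $(j,i)$-sequence that excludes $\gamma$. If some $s$-small $(j,i)$-sequence excludes $\gamma$, then Block returns a sequence.*

*Proof.* The first statement is the exit condition. For the second, a sequence that excludes $\gamma$ meets every objection raised by Block. So the learner does not give up, by (L2). ∎

**Lemma 5.2.** *If Descend returns* real*, then the root is $j$-real. If the root is $j$-real and Descend returns* stuck$(C)$*, then some obligation on $C$, possibly the root, is not $(j,s)$-easy over $\varphi$.*

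*Proof.* In the first case, the last state $a$ satisfies both $\varphi_j$ and the last obligation. Apply (R1) along the chain.

In the second case, suppose that all obligations on $C$ are easy, and let $o$ be the last one. We claim that $o$ is $j$-real. For the root this is the hypothesis. Otherwise Block returned none on $o$, and the claim follows from (E1) and Lemma 5.1.

By (R3), the queries made at $o$ are satisfiable. So the learner at $o$ gave up. But each objection to this learner followed a successful call of Block, so its state belongs to $W_j(o)$ by (R2). By (E2), one $s$-small sequence meets all these objections. This contradicts (L2). ∎

### 5.2 Maximally conservative refinement

Failure of Block proves nothing, because the budget may be too small. Algorithm 3 therefore gives up a level of conservativity only when Descend has shown this to be necessary.

```
Algorithm 3   Refine(φ)
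  j := n-1;  s := 1
  while j ≥ 0:
      if Block(φ, j, n, ¬α, s) returns ψ
          then return (φ_0, …, φ_{j-1}, ψ_j, …, ψ_n)
      if Descend(φ, j, s) = real then j := j-1 else s := 2s
  fail
```

Let $N$ be the length of the input. Let $g(\varphi)$ be the supremum of the lengths of the obligations reached by chains lying in $\varphi$. It is finite if Proj is an MBP. In time bounds, a call of Proj counts as one step.

**Theorem 5.3.** *Let $\varphi$ be a refinement problem with $s^*<\infty$; this holds in every language with quantifier elimination. Then Refine returns a maximally conservative refinement, or fails if there is no refinement. With the learners of Section 4, it satisfies the following bounds, where $g=g(\varphi)$ is assumed finite in (ii) and (iii).*

(i) *In every language, it deterministically makes a number of one-step queries and projections polynomial in $n$ and $s^*$.*

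(ii) *In a tame language, with a SAT oracle, it never errs and runs in expected time polynomial in $N$, $s^*$ and $g$.*

(iii) *In LRA with $d$ fixed, it runs deterministically in time polynomial in $N$, $s^*$ and $g$, with no oracle other than Proj.*

*Proof.* The loop maintains that the root is $(j+1)$-real. This holds initially because $\varphi_n\not\models\alpha$, and Lemma 5.2 preserves it. By (R2), there is no $(j+1)$-conservative refinement. A returned value is a $j$-conservative refinement by Lemma 5.1, so it is maximally conservative. At failure the root is 0-real, so there is no refinement.

Suppose that $s\ge s^*$. By Lemma 3.5, every obligation encountered is $(j,s)$-easy. If the root is $j$-spurious, Block succeeds by (E1) and Lemma 5.1. If it is $j$-real, Descend returns real by Lemma 5.2. So the budget is doubled only while $s<s^*$. Hence $s\le2s^*+1$ throughout, and there are $O(n+\log(s^*+1))$ iterations.

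An iteration calls Block once and starts at most $n$ further learners. Each proposal of these learners causes at most one query, one projection and one call of Block. Lemma 4.2(a) now gives (i).

For (ii) and (iii), every atom in a query comes from the input, from an obligation, or from a learner. Atoms of the last kind have length $O(s)$. By tameness, all states, and hence all objections, have length polynomial in $N$, $s$ and $g$. So do all proposals. Lemmas 4.2(b) and 4.4 give the bounds. In (ii), the bound on a nested call holds conditionally on the past, so its expected cost can be multiplied by the expected number of calls. ∎

**Remark 5.4.** Whatever the prover, each obligation counted in $g(\varphi)$ is written down in some run of Algorithm 1, namely one that follows its chain. Thus the bounds (ii) and (iii) are polynomial in $N$ and *the worst-case running time of IndPDR/mbp on the same input with any prover*. This remains true if the prover is charged only for printing its answers. Part (i) bounds the number of queries, not their length. ∎

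### 5.3 Application: a competitive bound for refutation

The whole PDR procedure of [21] starts with the single frame $\iota$. It alternately appends the frame $\top$ and runs Algorithm 1. It stops when Algorithm 1 fails, or when a refined frame entails an earlier one, which closes a cyclic proof.

Consider an unsafe system whose shortest error path has length $n\ge1$. No cycle can be closed, so a finite run fails at height $n$. Let $s^\circ$ be the least cost of a prover for the whole procedure, defined as in Definition 3.1. Each earlier height learns a lemma, so $n\le s^\circ+1$.

Write $\omega^h$ for the frames $(\iota,\top,\dots,\top)$ of height $h$. The proof of Lemma 3.2, applied to $\omega^n$, shows that $s^\circ$ is finite in every language with quantifier elimination.

Iterating Theorem 5.3 does not give a bound in terms of $s^\circ$. Our frames differ from those of the best prover, and they may admit hard obligations that it never sees. We therefore learn its frames as well. When Descend gets stuck, at least one state of the chain is outside those frames, and this information is an objection.

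```
Algorithm 4   Refute
  h := 1;  s := 1
  loop:
      if Block(ω^h, 0, h, ¬α, s) ≠ none then h := h+1
      else:
          start a learner for (ω^h, 0, h, s)
          while it makes a proposal χ:
              if Descend(χ, 0, s) = real then return unsafe
              let C be the chain that Descend returned
              if C is empty then leave the while loop
              object with the states a_l of C, each at its level l
          s := 2s
```

**Theorem 5.5.** *Refute answers only on unsafe systems. On an unsafe system with shortest error path of length $n$ and with $s^\circ<\infty$, it answers within the bounds (i)–(iii) of Theorem 5.3, under their respective hypotheses. Here $s^\circ$ replaces $s^*$, and $g=\max_{h\le n}g(\omega^h)$.*

*Proof.* Soundness follows from Lemma 5.2, since $\chi_0=\iota$. By (R2), the test that increments $h$ cannot succeed at $h=n$. So $h\le n$ throughout.

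Fix a prover of cost $s^\circ$ and one of its runs, and suppose that $s\ge s^\circ$. For $h<n$, the frames of that run after height $h$ form an $s$-small $(0,h)$-sequence over $\omega^h$ that excludes $\neg\alpha$. So Block succeeds and $h$ increases.

Now let $h=n$. Let $R$ be the list learned by the fixed run before height $n$, and put $\varphi^*=\omega^n[R]$. The continuation of the prover has cost at most $s^\circ-|R|$ on the refinement problem $\varphi^*$.

We claim that an obligation reached by a chain lying in $\varphi^*$ is $(0,s)$-easy over every proposal $\chi$. By Lemma 3.5, conditions (E1) and (E2) over $\varphi^*$ have witnesses of the form
$$\varphi^*[Q]=\omega^n[RQ],\qquad |RQ|\le s^\circ.$$
The sequence $\chi[RQ]$ is the levelwise conjunction of $\chi$ with such a witness. So it satisfies (1), and it excludes everything that the witness excludes. Being 0-spurious does not depend on the frames. This proves the claim.

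The root is 0-real. If Descend returns stuck$(C)$, then Lemma 5.2 and the claim show that $C$ does not lie in $\varphi^*$. Hence $C$ is nonempty, and the $s$-small sequence $\varphi^*$ meets the resulting objection. By (L2), the outer learner never gives up. By (L1), Descend eventually returns real.

So the budget is doubled only while $s<s^\circ$. The counting is as in Theorem 5.3, with one more layer of learners. In cases (ii) and (iii), the proposals $\chi$ have polynomial length, and their new atoms have length $O(s)$. Every chain that we generate lies in some $\omega^h$ with $h\le n$, so obligations have length at most $g$. ∎

## 6 Limits of the Bound

Our benchmark takes the worst case over models, concerns proofs of bounded height, and is restricted to linear CHCs. The next proposition explains these restrictions in the setting of Theorem 5.3(iii).

**Proposition 6.1.** *Over LRA, each of the following implies P = NP.*

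(a) *A deterministic algorithm satisfies Theorem 5.3(iii) for $d=2$, with $s^*$ replaced by the least size of the list learned in a single complete run.*

(b) *A sound deterministic algorithm establishes the safety of systems with $d=4$ in time polynomial in $N$ and the length of a shortest safe inductive invariant.*

(c) *A sound deterministic algorithm establishes the satisfiability of recursion-free non-linear CHCs with predicates of arity eight, in time polynomial in $N$ and the length of a shortest solution.*

*Proof.* Take a subset-sum instance with numbers $e_1,\dots,e_m$ and target $t$. In each case we construct an input on which the algorithm gives a particular answer in polynomial time if the instance is positive, and never gives it otherwise. Running the algorithm with a clock then decides subset sum.

(a) Start in $(c,z)=(0,0)$. For $1\le l\le m$, allow transitions from $(l-1,z)$ to $(l,z)$ and $(l,z+e_l)$. Let $(m,t)$ be the only bad state. Use the frames and projection of Example 3.3 with $n=m$, so that $g$ is polynomial. There is no refinement exactly when the instance is positive. In that case, some run follows an error path and fails without learning a lemma.

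(b) Use states $(c,w,u,z)$, starting at $(0,0,0,0)$. At $c=l-1$, for $1\le l\le m$, increment $c$; if $u\ge2^{m-l}$, also subtract $2^{m-l}$ from $u$ and add $e_l$ to $z$. At $c=m$ and $z\ne t$, move to $(0,w+1,w+1,0)$. There are no other transitions. The assertion is $w<2^m$.

The system tests the subsets in binary order. On a negative instance it violates the assertion after $(m+1)2^m$ steps. Suppose instead that $w^*$ encodes a solution. Let $u_l,z_l$ be the values at $c=l$ in the computation from $(0,w^*,w^*,0)$, and put
$$I\;=\;w<w^*\;\vee\;\Big(w<w^*+1\wedge\bigvee_{l=0}^m\big(c=l\wedge z=z_l\wedge u_l\le u<u_l+1\big)\Big).$$
This formula has polynomial length, holds initially, and entails the assertion. A transition that leaves the first disjunct enters the second with $l=0$. In the second disjunct, $u$ and the integer $u_l$ pass the same tests, and there is no successor at $l=m$ because $z_m=t$. So $I$ is inductive.

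(c) For the system in (b), take the clauses
$$x=y\vee\tau(x,y)\Rightarrow R_0(x,y),\qquad R_l(x,y)\wedge R_l(y,y')\Rightarrow R_{l+1}(x,y')\quad(l<2m),$$
together with $\iota(x)\wedge R_{2m}(x,y)\Rightarrow\alpha(y)$. On a negative instance they are unsatisfiable, since $2^{2m}\ge(m+1)2^m$. On a positive instance, interpreting every $R_l$ as $I(x)\Rightarrow I(y)$ gives a solution of polynomial length. ∎

In (b), a prover that always answers $I$ makes PDR close a cycle after at most two lemmas. So, unless P = NP, the deterministic time bound of Theorem 5.5 has no counterpart for safe systems.

## 7 Related Work

### 7.1 PDR and interpolation

*Termination.* The closest work is that of Tsukada and Unno [21], from which we take Algorithm 1 and maximal conservativity. They trace the latter idea to earlier work, including that of Vizel and Gurfinkel [23]. Model-based projection is due to Komuravelli et al. [17]. The sequel [22] establishes refutational completeness for non-linear CHCs, a larger class than ours. To our knowledge, none of these works bounds the cost of a procedure in terms of the best choice of interpolants, even for linear CHCs.

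*Choice of interpolants.* Jhala and McMillan [16] obtain convergence by restricting interpolants to a growing family of finite languages. Albarghouthi and McMillan [1] search for simple interpolants. Our growing budget resembles the first approach, but the number of queries at a given budget is polynomial in the budget, although there are exponentially many candidates.

### 7.2 Invariant inference and learning

*Complexity bounds.* Feldman et al. [9] prove that inferring a short propositional invariant requires exponentially many Hoare queries in general. Polynomial bounds are known under additional conditions on the invariant, such as monotonicity together with the fence condition [10, 11]. Our learners need no such condition, because their cost may depend on the height of the proof.

*Learning techniques.* Step constraints are the implication examples of ICE learning [12]. Lemma 4.2 adapts the halving algorithm [18] and its implementation by sampling with an NP oracle [6]; the sliding threshold is what lets it handle implications. Lemma 4.4 combines predicate abstraction with an idea from the composition theorems of Ben-David, Bshouty and Kushilevitz [3] and Bshouty [5]: simulate a learner for one halfspace under the possible labellings of the examples.

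## 8 Conclusion and Future Work

For transition systems, the refinement step of PDR and its search for an error can both be carried out with a number of one-step queries polynomial in the height and the worst-case cost of the best interpolating prover. Under the hypotheses of Theorem 5.3(ii) and (iii), the running time is polynomially bounded as well. The link between the two procedures is Lemma 3.5, which turns a bound on all runs of Algorithm 1 into small proofs that can be learned.

The polynomials are large, and in the deterministic case their degree grows with $d$. We have not implemented the procedures, and it remains to be seen whether small heuristic committees are useful in practice. We also leave open whether the randomness in Theorem 5.3(ii) can be removed, and whether that bound holds for Presburger arithmetic with binary moduli.

## References

1. A. Albarghouthi and K. L. McMillan. Beautiful interpolants. CAV 2013.
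2. M. Bellare, O. Goldreich and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163, 2000.
3. S. Ben-David, N. H. Bshouty and E. Kushilevitz. A composition theorem for learning algorithms with applications to geometric concept classes. STOC 1997; ECCC TR96-059.
4. A. R. Bradley. SAT-based model checking without unrolling. VMCAI 2011.
5. N. H. Bshouty. A new composition theorem for learning algorithms. ECCC TR98-013, 1998.
6. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS* 52, 1996.
7. W. Cook, M. Hartmann, R. Kannan and C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.
8. N. Eén, A. Mishchenko and R. Brayton. Efficient implementation of property directed reachability. FMCAD 2011.
9. Y. M. Y. Feldman, N. Immerman, M. Sagiv and S. Shoham. Complexity and information in invariant inference. POPL 2020; arXiv:1910.12256.
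10. Y. M. Y. Feldman, M. Sagiv, S. Shoham and J. R. Wilcox. Learning the boundary of inductive invariants. POPL 2021; arXiv:2008.09909.
11. Y. M. Y. Feldman and S. Shoham. Invariant inference with provable complexity from the monotone theory. SAS 2022; arXiv:2208.07451.
12. P. Garg, C. Löding, P. Madhusudan and D. Neider. ICE: a robust framework for learning invariants. CAV 2014.
13. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
14. M. Hartmann. *Cutting Planes and the Complexity of the Integer Hull*. PhD thesis, Cornell University, 1989.
15. K. Hoder and N. Bjørner. Generalized property directed reachability. SAT 2012.
16. R. Jhala and K. L. McMillan. A practical and complete approach to predicate refinement. TACAS 2006.
17. A. Komuravelli, A. Gurfinkel and S. Chaki. SMT-based model checking for recursive programs. CAV 2014; arXiv:1405.4028.
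18. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
19. K. L. McMillan. Lazy abstraction with interpolants. CAV 2006.
20. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
21. T. Tsukada and H. Unno. Software model-checking as cyclic-proof search. POPL 2022; arXiv:2111.05617.
22. T. Tsukada and H. Unno. Inductive approach to Spacer. PLDI 2024.
23. Y. Vizel and A. Gurfinkel. Interpolating property directed reachability. CAV 2014.
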